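# COUNTING UNCORRECTED DIRECTIONS: A SHORT PROOF OF THE SHARED-DICTIONARY ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact forecaster can apply one shared readout to fixed summaries of its input and repair the result with a low-rank correction. The main theorem of the StateComp paper gives the exact population cost of this design: with $q$ uncorrelated predictive directions, a correction of rank $r<q$ leaves $q-r$ copies of the error caused by the summaries. The existing proof uses covariance whitening, the singular values of a Kronecker product, and the Eckart–Young theorem. We give a proof that needs none of them. Rank–nullity supplies $q-r$ orthonormal output directions in which the correction vanishes, and each of them incurs at least one copy of the error. A block-diagonal correction attains this bound. The argument proves both assertions of the theorem at once and also covers singular covariances.

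## 1 INTRODUCTION

Long-horizon forecasting with few parameters requires deciding which temporal structure to prescribe and which to learn. StateComp (Anonymous, 2027) prescribes a dictionary of seasonal summaries, learns a shared readout of them, and adds a correction of limited rank. Its main theoretical result, the shared-dictionary oracle (Proposition 1 there), describes how these parts interact. The optimal excess risk is $(q-r)\|h\|_2^2\delta_A^2$, where $h$ is the future shape and $\delta_A$ measures what the dictionary misses.

Existing analyses of rank-constrained prediction usually pass through best low-rank matrix approximation (Eckart & Young, 1936; Izenman, 1975). The original proof of the oracle, which is the only one we know of, follows this route. For every readout it computes the best correction from the singular values of a whitened residual. It then bounds that value from below to remove the singular values again.

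We ask whether this intermediate optimization can be skipped. The conditional mean always lies in a known $q$-dimensional output space, and it has the same second moment in every unit direction of that space. We therefore need only count the directions that a correction cannot reach. Our contributions are:

- We prove the full oracle theorem from rank–nullity and the finite-dimensional Bessel inequality, with no matrix square root or spectral decomposition.
- We show that the argument needs neither centered histories nor an invertible covariance, and that it extends to unshared readouts and nonlinear corrections.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

We use the model and notation of Anonymous (2027, Appendix B.1). Random histories $z_1,\dots,z_q\in\mathbb R^v$ and futures $y_1,\dots,y_q\in\mathbb R^t$ satisfy

$$\mathbb E[z_iz_j^\top]=\mathbf 1\{i=j\}\,G,\qquad y_i=hb^\top z_i+\varepsilon_i,$$

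for fixed $b\in\mathbb R^v$ and nonzero $h\in\mathbb R^t$. Write $z,y,\varepsilon$ for the stacked vectors, and assume $\mathbb E[\varepsilon\mid z]=0$ and $R_*=\mathbb E\|\varepsilon\|_2^2<\infty$.

Fix a dictionary $A\in\mathbb R^{J\times v}$ and an output basis $\Phi\in\mathbb R^{t\times d}$ with $h\in\operatorname{col}\Phi$. A readout $C\in\mathbb R^{d\times J}$ and a correction $K\in\mathbb R^{qt\times qv}$ give the forecast

$$\widehat y=(I_q\otimes\Phi CA)z+Kz.$$

The optimal risk is expressed through

$$\delta_A^2=\min_{w\in\operatorname{row}A}(b-w)^\top G(b-w),\qquad \kappa=b^\top Gb.$$

This minimum is the squared $L^2$ distance from $b^\top z_1$ to a finite-dimensional subspace, so some $w_A\in\operatorname{row}A$ attains it. The original theorem also assumes centered histories, $G\succ0$, and a rank budget $r<q$. We do not need these assumptions.

### 2.2 ERRORS AND DIRECTIONS

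Let $e=y-\varepsilon-\widehat y$ be the error relative to the conditional mean. Its blocks are

$$e_i=(hb^\top-\Phi CA)z_i-(Kz)_i.$$

Since $e$ is a square-integrable function of $z$, we have $\mathbb E[e^\top\varepsilon]=0$, and hence

$$\mathbb E\|y-\widehat y\|_2^2-R_*=\mathbb E\|e\|_2^2. \tag{1}$$

For a unit vector $u\in\mathbb R^q$, the output direction $u\otimes h$ has blocks $u_1h,\dots,u_qh$. The matching history $z_u=\sum_iu_iz_i$ satisfies

$$\mathbb E[z_uz_u^\top]=\sum_iu_i^2\,G=G. \tag{2}$$

## 3 METHODOLOGY

We measure the error only along directions $u\otimes h$ that are orthogonal to the range of $K$. In such a direction the readout must predict $b^\top z_u$ from the summaries $Az_u$ without help. By Eq. (2), this is the scalar regression that defines $\delta_A$.

### 3.1 OPTIMAL READOUT AND CORRECTION

**Proposition 1** (Shared-dictionary oracle)**.** *For every integer $r\ge0$,*

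$$\min_{C,\ \operatorname{rank}K\le r}\mathbb E\|y-\widehat y\|_2^2-R_*=(q-r)_+\|h\|_2^2\,\delta_A^2. \tag{3}$$

*For every integer $k\ge0$, the least excess risk of a pure linear predictor $\widehat y=Kz$ with $\operatorname{rank}K\le k$ is $(q-k)_+\|h\|_2^2\,\kappa$.*

*Proof.* By Eq. (1), the quantity to minimize is $\mathbb E\|e\|_2^2$.

*Lower bound.* We may assume $r<q$. Fix $C$ and $K$, and define $w\in\operatorname{row}A$ by $h^\top\Phi CA=\|h\|_2^2\,w^\top$. The linear map $u\mapsto K^\top(u\otimes h)$ on $\mathbb R^q$ has rank at most $r$, so its kernel contains an orthonormal set $\mathcal U$ of $q-r$ vectors. For $u\in\mathcal U$ the correction drops out:

$$(u\otimes h)^\top e=h^\top(hb^\top-\Phi CA)z_u=\|h\|_2^2\,(b-w)^\top z_u.$$

The vectors $(u\otimes h)/\|h\|_2$, $u\in\mathcal U$, are orthonormal in $\mathbb R^{qt}$. Bessel's inequality and Eq. (2) therefore give

$$\begin{aligned}\mathbb E\|e\|_2^2&\ge\|h\|_2^2\sum_{u\in\mathcal U}\mathbb E\big[((b-w)^\top z_u)^2\big]\\&=(q-r)\|h\|_2^2\,(b-w)^\top G(b-w)\ \ge\ (q-r)\|h\|_2^2\,\delta_A^2.\end{aligned}$$

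*Attainment.* Write $h=\Phi a$ and $w_A=A^\top c$, and take $C=ac^\top$, so that $\Phi CA=hw_A^\top$. Let $K$ be block diagonal, with $h(b-w_A)^\top$ in its first $\min(r,q)$ diagonal blocks and zero elsewhere. Then $\operatorname{rank}K\le r$, and $e_i=0$ in those blocks. Each of the other $(q-r)_+$ blocks has $e_i=h(b-w_A)^\top z_i$ and contributes $\|h\|_2^2\delta_A^2$.

*Pure predictors.* Apply Eq. (3) with $A=0$ and $r=k$. Then $\widehat y=Kz$ and $\delta_A^2=\kappa$. □

### 3.2 LARGER FORECAST CLASSES

The lower bound uses little information about either branch. It needs the readout to be linear in the summaries and the correction to take values in a fixed space of dimension at most $r$. The optimum is therefore unchanged if the readout may combine the summaries of all $q$ histories with separate coefficients and the correction may be nonlinear (Proposition 2). In this population model, sharing the readout costs no accuracy. Appendix A proves this extension, on which Proposition 1 does not depend.

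## 4 RELATED WORK

**Low-rank approximation and regression.** The oracle formula, the reduction in Eq. (1), and the optimal readout $hw_A^\top$ all appear in Anonymous (2027), the closest earlier work. Its proof rests on the best-rank approximation theorem (Schmidt, 1907; Eckart & Young, 1936). That theorem also solves reduced-rank regression (Izenman, 1975), as in the recent derivations of Rudkiewicz & Verbockhaven (2026). Golub et al. (1987) extend it to approximations that keep specified columns fixed. These results handle arbitrary target matrices and express the optimum through a spectrum.

**Dimension arguments.** Testing a low-rank matrix on a vector in its kernel is classical. It is a step in Weyl's (1912) proof of the approximation theorem, whose history Stewart (1993) recounts. Combining a dimension count with Bessel's inequality is likewise standard in lower bounds for linear approximation (Barron, 1993, Lemma 6; Hsu, 2025). We claim neither device as new. Our step is to take the kernel inside the space $\{u\otimes h: u\in\mathbb R^q\}$. There every unit direction poses the same regression problem, so one count handles the readout and the correction together.

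## 5 COMPARISON

### 5.1 PROOF INGREDIENTS

Table 1 lists what each proof uses after their common first step, Eq. (1).

Table 1: Ingredients of the two proofs. The original works with $D=(hb^\top-\Phi CA)G^{1/2}$.

| Task | Anonymous (2027) | Section 3.1 |
|---|---|---|
| Handle the covariance | Whiten, and use invertibility to carry over the rank constraint | Eq. (2) |
| Use the rank budget | Find the singular values of $I_q\otimes D$ and apply Eckart–Young | Rank–nullity |
| Reach $\delta_A$ | Bound $\sigma_1(D)$ by $\lVert D\rVert_F$, then project each row | Bessel and the definition of $\delta_A$ |
| Attain the bound | Check two equality cases, with $K$ supplied by Eckart–Young | Correct $r$ blocks |
| Treat pure predictors | Truncate a second spectrum | Set $A=0$ |

Our argument does not reprove the Eckart–Young theorem along the way. The original proof finds the best correction for every fixed readout, with excess risk $q\|D\|_F^2-r\sigma_1(D)^2$. That value does depend on a singular value, but the oracle theorem does not require it, and we never compute it.

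### 5.2 ROLE OF THE ASSUMPTIONS

**Uncorrelated histories.** This assumption enters only the lower bound, through Eq. (2), and cannot be dropped. If instead $z_1=\dots=z_q$, the conditional mean $(\mathbf 1_q\otimes h)b^\top z_1$ is a map of rank at most one. A rank-one correction then has zero excess risk for every dictionary.

**Output coverage.** The condition $h\in\operatorname{col}\Phi$ enters only the attainment step, and it cannot be dropped either. With $\Phi=0$ and $A=I_v$ we have $\delta_A=0$. Only pure predictors remain, however, and their least excess risk is $(q-r)_+\|h\|_2^2\kappa$.

## 6 CONCLUSION

The shared-dictionary oracle follows from a dimension count. A rank-$r$ correction vanishes in at least $q-r$ orthonormal predictive directions, each of which pays the dictionary error, and correcting $r$ blocks meets this bound. The count is exact because all directions pose the same regression problem. When their covariances or temporal coefficients differ, the choice of which directions to correct also matters.

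## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## A UNSHARED READOUTS AND NONLINEAR CORRECTIONS

Keep the model of Section 2.1 and consider forecasts

$$\widehat y=M(I_q\otimes A)z+f(z).$$

Here $M\in\mathbb R^{qt\times qJ}$ is arbitrary. The map $f$ is measurable, satisfies $\mathbb E\|f(z)\|_2^2<\infty$, and takes values in a deterministic subspace $V\subseteq\mathbb R^{qt}$ with $\dim V\le r$.

**Proposition 2** (Unshared oracle)**.** *The least excess risk over $M$, $V$, and $f$ is $(q-r)_+\|h\|_2^2\delta_A^2$.*

*Proof.* The class contains the forecasts of Proposition 1, so the stated value is attained. Equation (1) still holds, and it remains to prove the lower bound for $r<q$.

The condition $u\otimes h\perp V$ imposes at most $r$ linear equations on $u\in\mathbb R^q$, so it has $q-r$ orthonormal solutions. Fix one of them. Each length-$v$ block of the row vector $(u\otimes h)^\top M(I_q\otimes A)$ is a combination of the rows of $A$. Write block $i$ as $\|h\|_2^2w_i^\top$ with $w_i\in\operatorname{row}A$. Then

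$$(u\otimes h)^\top e=\|h\|_2^2\sum_i(u_ib-w_i)^\top z_i.$$

The cross moments of the histories vanish, so

$$\frac{\mathbb E[((u\otimes h)^\top e)^2]}{\|h\|_2^2}=\|h\|_2^2\sum_i(u_ib-w_i)^\top G(u_ib-w_i)\ge\|h\|_2^2\sum_iu_i^2\delta_A^2=\|h\|_2^2\delta_A^2.$$

The inequality holds term by term: it follows from $w_i/u_i\in\operatorname{row}A$ when $u_i\ne0$, and from $G\succeq0$ when $u_i=0$. Summing over the $q-r$ solutions and applying Bessel's inequality completes the proof. □
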